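# The Price of Truthfulness When Click-Through Rates Change

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Devanur and Kakade showed that a truthful pay-per-click auction can learn fixed, unknown click-through rates (CTRs) and earn the Vickrey revenue up to an additive $\tilde O(n^{1/3}T^{2/3})$, with $n$ bidders and $T$ rounds. We determine how much of this guarantee survives when values are fixed in $[0,1]$ and an oblivious adversary changes the CTRs. The benchmark is the revenue of the Vickrey auction that knows each bidder's average CTR.

The price of truthfulness becomes multiplicative. No truthful, individually rational auction earns a constant fraction of the benchmark up to an additive $o(T)$, even with two bidders, full feedback and a single change. For $2\le n\le T^{1-\Omega(1)}$, allowing an additive $\tilde O(n^{1/3}T^{2/3})$ and allowing the slot to stay empty, the optimal competitive ratio is $(1+o(1))\ln\ln T$. If the auction must also have regret $R$ when the CTRs are fixed, where $R$ is at least a constant multiple of the Devanur–Kakade bound, the optimal ratio is
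$$(1+o(1))\max\{\ln\ln T,\ \tfrac12\ln(T/R)\}.$$
The lower bounds need only truthfulness in expectation. The matching auction is truthful for every realization of the clicks and of its own coins.

**Keywords:** Pay-per-click, Truthful auctions, Adversarial bandits, Revenue, Competitive ratio.

## 1. INTRODUCTION

A pay-per-click auction needs the advertisers' CTRs for two purposes: to choose the winner and to set the winner's price. When the CTRs are unknown, it must learn them without giving anyone a reason to misreport. Devanur and Kakade [6] measured the cost of this against the Vickrey auction that knows the CTRs. They found that truthfulness raises the regret from about $T^{1/2}$ to about $T^{2/3}$.

Their incentive guarantee holds for every click sequence, but their revenue guarantee needs i.i.d. clicks. One might expect that assumption to be removable. A bandit algorithm that is told the values, and may charge them, has regret $O(\sqrt{nT\log n})$ against adversarial clicks [1]. Truthful mechanisms also have sublinear *welfare* regret against adversarial clicks [4, 10].

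We show that for revenue the assumption cannot be removed, and we find the cost of dropping it, including the leading constant.

### 1.1 Summary

We use the benchmark of [6] with each CTR replaced by its average over time. A truthful auction that is told these $n$ averages earns exactly this amount. Without them, the best guarantee is about a $1/\ln\ln T$ fraction of it.

To see where the double logarithm comes from, let bidder 1 be clicked only in the first half of the rounds and bidder 2 only in the second. Truthfulness caps bidder 1's payment before the auction knows how strong his rival is. There are about $\ln T$ possible price scales, so the auction can be sure of only a $1/\ln T$ fraction of his value. That suffices when he leads by a factor of more than $\ln T$. Otherwise the revenue must come from bidder 2, whose total value now lies in one of about $\ln\ln T$ scales.

Our upper bound shows that no other click pattern is asymptotically worse, even with many bidders. The auction lets any bidder within a random factor of the leader compete for the slot. Among these, it favors the one whose click count is growing fastest *in relative terms*. This criterion does not depend on the bids, and it turns out to track revenue.

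Our second lower bound shows that low regret for fixed CTRs conflicts with robustness. An auction with low regret can rarely afford a high reserve while the CTRs look stable, and so it is unprepared when they change. For constant $n$, keeping the $\tilde O(T^{2/3})$ regret of [6] raises the optimal ratio from $\ln\ln T$ to $(\frac16+o(1))\ln T$.

Finally, small changes already cause a linear loss: a drift of $\delta$ forces regret $\Omega(\delta T)$. For constant $n$, the rate of [6] can therefore be kept exactly when $\delta=\tilde O(T^{-1/3})$.

### 1.2 Related Work

The closest work is [6]. Feng, Liaw and Zhou [7] study the same benchmark with fixed CTRs, and obtain $\tilde O(\sqrt T)$ regret for myopic bidders. Zhang and Luo [15] let the CTRs depend on an observed context. They assume that a known class contains a perfect predictor, and they ask for truthfulness only within a round. Kandasamy et al. [11] study regret against the VCG mechanism under stationary feedback.

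For welfare with adversarial clicks, Babaioff, Sharma and Slivkins [4] give a mechanism with regret $O((n\log n)^{1/3}T^{2/3})$ that is truthful in expectation over its coins. Hu and Simchi-Levi [10] improve this to $O(\sqrt{nT\log n})$, using the payment transformation of [3]. Our lower bounds apply to these mechanisms. We know of no earlier bound on the fraction of the Vickrey revenue that is truthfully attainable under adversarial clicks.

Online supply is a related difficulty. Mahdian and Saberi [13] obtain a constant ratio for revenue with unit-demand bidders. Babaioff, Blumrosen and Roth [2] prove an $\Omega(\log\log n)$ lower bound for welfare with $n$ such bidders. Our bound grows with the horizon and needs only two bidders.

Several of our ingredients are standard:

- the payment identity [14];
- random price scales and equal-revenue averaging (see [9]);
- learning only from free, bid-independent rounds [4, 6];
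- exponential weights [8], and its implementation with Gumbel noise;
- choosing among the available options by a priority order [12];
- switching algorithms when a stationarity test fails [5].

## 2. THE MODEL

There are $n\ge2$ bidders and $T$ rounds. Bidder $i$ has a private value $v_i\in[0,1]$ per click. An adversary fixes a *table* $\rho=(\rho_i^t)\in[0,1]^{n\times T}$ in advance. In each round the auction shows at most one ad. The click indicators $c_i^t$ are independent Bernoulli variables with means $\rho_i^t$. In particular, a table of zeros and ones describes an arbitrary click sequence.

A table has *drift* at most $\delta$ if $|\rho_i^t-\rho_i^s|\le\delta$ for all $i,s,t$. It is *stationary* if its drift is zero. We write $\mathrm{Rev}$ for the expected revenue under truthful bidding, and $\operatorname{smax}$ for the second largest entry of a list.

**Definition 1.** *Let*
$$OPT=\operatorname{smax}_i\Big\{v_i\sum_{t=1}^T\rho_i^t\Big\}.$$
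*An auction is $\alpha$-competitive with slack $S$ if $\mathrm{Rev}\ge OPT/\alpha-S$ for all values and tables. It has stationary regret $R$ if $\mathrm{Rev}\ge OPT-R$ for all values and all stationary tables.*

On stationary tables $OPT$ is the benchmark of [6]. We use a strong notion of truthfulness for the upper bounds and a weak one for the lower bounds.

An **always truthful** auction takes a bid in $[0,1]$ from each bidder in each round, and observes only the click of the ad it shows. It charges only for a click, immediately, and at a price between zero and the bid. Truthful bidding must maximize a bidder's total utility for all bids of the others, all clicks and all outcomes of the auction's coins, even if his value varies over time.

An auction that is **truthful in expectation** takes one bid from each bidder and may settle payments of either sign at the end. In round $t$ it may see the earlier clicks of *all* ads, and all CTRs up to and including round $t$. For every table and all bids of the others, truthful bidding must maximize a bidder's expected utility, and that utility must be nonnegative.

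An always truthful auction becomes one of the second kind when the initial bids are repeated in every round.

### 2.1 Technical Assumptions

The auction knows $T$, which we take to be even, and its rules are measurable. We do not assume scale invariance, non-degeneracy, or that every impression is allocated. Our own auction uses the bound of 1 on values and sometimes leaves the slot empty.

## 3. MAIN RESULTS

We begin with a family of auctions indexed by a parameter $\lambda$.

**THEOREM 2.** *There is an absolute constant $C$ such that the following holds. Fix $c>0$, let $2\le n\le T^{1-c}$ with $T$ sufficiently large, and put*
$$R_0=Cn^{1/3}T^{2/3}\sqrt{\ln T},\qquad S_0=Cn^{1/3}T^{2/3}\ln^3T .$$
*For every $\lambda\in[\ln T\cdot\ln\ln T,\ T]$ there is an always truthful auction that has stationary regret $R_0+T/(e\lambda^2)$ and is $(1+o(1))\ln\lambda$-competitive with slack $S_0$. The $o(1)$ tends to zero as $T\to\infty$, uniformly in $n$ and $\lambda$.*

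The lower bounds hold for every $n\ge2$, and their hard tables change at most once. The first rules out a constant ratio with slack $o(T)$.

**THEOREM 3.** *Suppose an auction is truthful in expectation and $\alpha$-competitive with slack $S>0$. If $T/S$ exceeds an absolute constant, then*
$$\alpha\ge\ln\ln(T/S)-\ln\ln\ln(T/S)-O(1).$$

The second gives the cost of doing well on stationary tables.

**THEOREM 4.** *Suppose an auction is truthful in expectation, has stationary regret $R>0$, and is $\alpha$-competitive with slack $S\le\sqrt{RT}$. If $T/R$ exceeds an absolute constant, then*
$$\alpha\ge\tfrac12\ln(T/R)-2\ln\ln(T/R)-O(1).$$

Together these determine the tradeoff.

**COROLLARY 5.** *In the setting of Theorem 2, let $2R_0\le R\le T$. Under either notion of truthfulness, the optimal competitive ratio with slack $S_0$ and stationary regret $R$ is*
$$(1+o(1))\max\{\ln\ln T,\ \tfrac12\ln(T/R)\}.$$
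*With no constraint on the stationary regret, it is $(1+o(1))\ln\ln T$.*

PROOF. For the upper bound take $\lambda=\max\{\ln T\cdot\ln\ln T,\sqrt{T/R}\}$. For large $T$ we have $T/S_0\ge T^{c/4}$ and $S_0\le\sqrt{RT}$. So Theorem 3 gives the first term of the maximum, and Theorem 4 gives the second whenever it is the larger. □

The last result concerns small changes.

**THEOREM 6.** *Let $0<\delta\le1/8$. Every auction that is truthful in expectation has $OPT-\mathrm{Rev}=\Omega(\delta T)$ for some values and some table of drift at most $\delta$. For $n,T$ as in Theorem 2, an always truthful auction that does not know $\delta$ has $OPT-\mathrm{Rev}\le R_0+2\delta T$ on all such instances.*

## 4. UPPER BOUND ANALYSIS

This section proves Theorem 2. Set
$$k=\lceil(T/n)^{1/3}\rceil,\quad p=\frac{k^2}{T},\quad \Delta=5k\sqrt{\ln T},\quad \ell=\ln\lambda,\quad \varepsilon=2\ell^{-1/3},\quad \eta=\frac{k\ln T}{\varepsilon^2}.$$
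For large $T$ we have $\varepsilon\le1/10$, $np\le\varepsilon$ and $(\ln T)/\lambda\le\varepsilon$.

### 4.1 The Auction

**Opening.** Show each ad $k^2$ times for free. Let $w_i=(1+\text{clicks of }i)/(1+k^2)\in(0,1]$. Renumber the remaining rounds $1,\dots,T'$, where $T'=T-nk^2$. Divide them into at most $k$ blocks of at most $\lceil T/k\rceil$ rounds. A *boundary* is time $0$ or the end of a block.

**Sampling.** In each round draw an independent $X_t\in\{0,\dots,n\}$ with $\Pr[X_t=i]=p$ for each $i\ge1$. If $X_t\ge1$, show ad $X_t$ for free. Put
$$\hat c_i^{\,t}=c_i^t\,\mathbf 1[X_t=i],\qquad N_i(t)=1+\sum_{s\le t}\hat c_i^{\,s}.$$
The *sample* consists of $w$ and all the $\hat c_i^{\,t}$. For a round in the block that starts at boundary $u$, write $\bar N_i=N_i(u)$.

**Alarm.** Let $\tau$ be the first boundary $t$ at which $|N_i(t)-pw_it|>2\Delta$ for some $i$. If there is none, let $\tau=T'$. Rounds up to $\tau$ are *calm*, and later rounds are *alert*.

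**Lottery.** At the start, draw a reserve $z$ and, if $z=0$, a factor $\gamma$.

- With probability $(\ln T)/\lambda$, draw $\ln z$ uniformly from $[-\ln T,0]$. Thus $z$ has density $1/(\lambda z)$ on $[1/T,1]$.
- With probability $\varepsilon$, set $z=0$ and $\gamma=1/2$.
- Otherwise, set $z=0$ and draw $\ln\gamma$ uniformly from $[-\ln(5\lambda/\varepsilon),0]$.

**Winner.** In each round $t$, before $X_t$ is drawn, the current bids $b$ determine at most one winner $I_t$. Ties are broken by index.

1. *Calm round.* Let $i$ maximize $w_ib_i$, and let $\mu=\max_{j\ne i}w_jb_j$. Bidder $i$ wins unless both $b_i<z$ and $\lambda\mu\le z$.
2. *Alert round with $z>0$.* The bidder who maximizes $b_i\bar N_i$ wins if his bid is at least $z$.
3. *Alert round with $z=0$.* Bidder $i$ is *eligible* if $b_i\bar N_i\ge\gamma\max_jb_j\bar N_j$. His *gain* in round $s$ is $g_i^s=\hat c_i^{\,s}/\bar N_i$. His *priority* is $\eta$ times his total gain in the earlier rounds of the current block, plus a fresh standard Gumbel variable. The eligible bidder of highest priority wins.

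The price $\pi_t$ is the infimum of the bids with which $I_t$ would still win, and is zero if nobody wins. If $X_t=0$, the winner is shown and pays $\pi_t$ if clicked.

**LEMMA 7.** *The auction is always truthful. With $Y=\sum_t\pi_t\hat c_{I_t}^{\,t}$, its revenue is*
$$\mathrm{Rev}=(1-np)\sum_t\mathbb E[\pi_t\rho_{I_t}^t]=\frac{1-np}{p}\,\mathbb E[Y].\tag{1}$$

PROOF. Fix the clicks and coins. The sample, the alarm and the priorities do not depend on the bids, so a bid affects only its own round. Under each rule, a winner who raises his bid still wins. For rule 3 this is because he stays eligible and nobody else becomes eligible. Each round is therefore either free and independent of the bids, or a monotone auction with critical prices. Both kinds are truthful.

Equation (1) holds because $(I_t,\pi_t)$ is independent of $X_t$ and of the clicks in round $t$. □

Let $\mathcal G$ be the event that $|N_i(t)-p\sum_{s\le t}\rho_i^s|\le\Delta$ for all $i,t$. Each $N_i(t)-1$ is a sum of independent indicators with total variance at most $k^2$, and $k\ge T^{c/3}$. Bernstein's inequality and a union bound give $\Pr[\mathcal G]\ge1-2T^{-4}$.

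On $\mathcal G$, each $N_i$ grows by at most $3\Delta$ in a block, and so does $pw_it$. The alarm test was passed at the boundary before $\tau$. Hence, on $\mathcal G$,
$$|N_i(\tau)-pw_i\tau|\le5\Delta\quad\text{for all }i.\tag{2}$$

### 4.2 Stationary Tables

Let $\xi=2\sqrt{\ln T}/k$. By Hoeffding's inequality, with probability at least $1-1/T$ both $\mathcal G$ holds and $|w_i-\rho_i|\le\xi$ for all $i$. In that case $|N_i(t)-pw_it|\le\Delta+k^2\xi\le2\Delta$, so every round is calm.

Fix such a sample and consider one round. If the reserve does not block the top bidder $i$, he pays at least $\mu/w_i$. Since $\mu/w_i\le1$,
$$\pi_t\rho_i\ge\mu-\xi\ge\operatorname{smax}_j\{\rho_jb_j\}-2\xi.\tag{3}$$
The lottery is independent of the sample, and it blocks $i$ with probability at most $\lambda^{-1}\max\{0,\ln(1/(\lambda\mu))\}$. Blocking lowers the bound $\mu-\xi$ by at most $\mu$. Since $x\ln(1/x)\le1/e$, its expected cost is at most $1/(e\lambda^2)$.

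The opening and the sampling each cost at most $nk^2$. By (1), the regret is at most
$$2nk^2+2\xi T+1+\frac{T}{e\lambda^2}\le R_0+\frac T{e\lambda^2}.$$
This argument works round by round, so it also covers the time-varying values of [6].

The upper bound in Theorem 6 follows in the same way. Run the opening, and then use rule 1 with $z=0$ in every round, without sampling. This is the auction of [6] with slightly different weights. With probability at least $1-1/T$, each $w_i$ is within $\xi+\delta$ of every $\rho_i^t$ and of their average. So (3) holds with $\xi+\delta$ in place of $\xi$ and with average CTRs on the right.

### 4.3 Arbitrary Tables

Fix a sample in $\mathcal G$ and let $b=v$. Until the end of Lemma 9, expectations are over the lottery and the Gumbel variables, which are independent of the sample.

Call $W_i(t)=v_iN_i(t)$ the *score* of $i$. Let $M_1(t)$ and $M_2(t)$ be the largest and second largest scores, and put $W=M_1(T')$ and $V=M_2(T')$. Assume for now that
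$$V\ge A:=\Delta\varepsilon^{-4}\ln T .$$
In particular, $\Delta\le\varepsilon^2V/100$.

Let $\sigma$ be the first boundary with $M_2(\sigma)\ge\varepsilon V$, and put $M=M_1(\sigma)$. Scores start at no more than 1 and grow by at most $3\Delta$ per block, so $M_2(\sigma)\le2\varepsilon V$.

**LEMMA 8.** *Suppose $\tau<\sigma$. Condition on $z=0$ and on a value of $\gamma$ with $\gamma M\ge\varepsilon V/2$. If $t\ge\sigma$ is a boundary and $W_j(t)\ge\gamma W$, then*
$$\mathbb E\sum_{s>t}g_{I_s}^s\ge(1-\varepsilon)\ln\frac{W_j(T')}{W_j(t)}-\varepsilon^2.$$

PROOF. Consider a block after $t$. Its eligible set is fixed and contains $j$. Every eligible $i$ has $\bar N_i\ge\gamma M\ge\varepsilon V/2$, so $\eta g_i^s\le2\eta/(\varepsilon V)\le\varepsilon$.

By the Gumbel-max identity, an eligible bidder wins with probability proportional to his weight $\exp(\eta\cdot\text{his gain so far in the block})$. For $0\le x\le\varepsilon$ we have $e^x\le1+(1+\varepsilon)x$. So in round $s$ the logarithm of the total eligible weight rises by at most $(1+\varepsilon)\eta\,\mathbb E g_{I_s}^s$. It starts at no more than $\ln n$ and ends at no less than $\eta\sum_sg_j^s$. Therefore, within the block,
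$$\mathbb E\sum_sg_{I_s}^s\ge(1-\varepsilon)\sum_sg_j^s-\frac{\ln n}{\eta}.$$
If the block runs from $u$ to $u'$, then $\sum_sg_j^s=N_j(u')/N_j(u)-1\ge\ln(N_j(u')/N_j(u))$. Sum over at most $k$ blocks. □

**LEMMA 9.** $\mathbb E[Y]\ge\big(1-O(\varepsilon\ln(1/\varepsilon))\big)V/\ell$.

PROOF. There are four cases. In each we assume that the earlier ones do not apply.

*Case 1: $W\ge10\lambda V$.* Say bidder 1 has the top final score. All other scores stay at or below $V$. Since $v_1\ge W/(T+1)\ge2/T$, the event $z\in[v_1/2,v_1]$ has probability $(\ln2)/\lambda$. We show that $Y\ge W/5$ on this event, which gives $\mathbb E[Y]\ge V$.

Suppose $W_1(\tau)\ge W/2$. By (2),
$$p\tau w_1v_1\ge W/2-5\Delta\ge4\lambda V,\qquad p\tau w_jv_j\le V+5\Delta\le2V\quad(j\ne1).$$
Thus $v_1\ge w_1v_1\ge2\lambda\mu$, and so $\lambda\mu\le z$. Bidder 1 wins every calm round at a price of at least $z\ge v_1/2$. This gives $Y\ge(W_1(\tau)-1)/2\ge W/5$.

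Otherwise, let $t>\tau$ be the first boundary with $W_1(t)\ge W/2$. Then $W_1(t)\le W/2+3\Delta$. After $t$, bidder 1 wins every round under rule 2 at a price of at least $v_1/2$. This gives $Y\ge(W/2-3\Delta)/2\ge W/5$.

*Case 2: $\tau\ge\sigma$.* With probability at least $1-\varepsilon$ we have $z=0$. One bidder $i$ then wins every calm round at price $\mu/w_i\le1$. Using (2) twice,
$$Y\ge\frac\mu{w_i}(N_i(\tau)-1)\ge p\tau\mu-6\Delta\ge M_2(\tau)-11\Delta\ge\varepsilon V/2.$$
Hence $\mathbb E[Y]\ge\varepsilon V/4\ge V/\ell$.

In the remaining cases every round after $\sigma$ is alert. A winner $i$ under rule 3 must be eligible, so his price is at least
$$\gamma\max_{j\ne i}\{v_j\bar N_j\}\big/\bar N_i.\tag{4}$$

*Case 3: $W\ge(1+\varepsilon)M$.* Condition on $\gamma=1/2$. Let $j$ have the top final score, and let $t\ge\sigma$ be the first boundary with $W_j(t)\ge W/2$. Then
$$W_j(t)\le\max\{M,\ W/2+3\Delta\}\le W/(1+\varepsilon).$$
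By Lemma 8, the winners' expected total gain after $t$ is at least $(1-\varepsilon)\ln(1+\varepsilon)-\varepsilon^2\ge\varepsilon/2$. By (4), each unit of this gain contributes at least $M_2(\sigma)/2\ge\varepsilon V/2$ to $Y$. Since $\gamma=1/2$ has probability $\varepsilon$, we get $\mathbb E[Y]\ge\varepsilon^3V/4\ge V/\ell$.

*Case 4: $W<(1+\varepsilon)M$.* Condition on $\gamma=yV/W$ with $y\in[2\varepsilon,1]$. This lies in the range of the lottery because $V\le W<10\lambda V$. Also $\gamma M\ge yV/(1+\varepsilon)\ge\varepsilon V$.

At least two bidders finish with score $V$ or more, and at most one has score above $2\varepsilon V$ at $\sigma$. So some $j$ has $W_j(\sigma)\le2\varepsilon V$ and $W_j(T')\ge V$. Let $t\ge\sigma$ be the first boundary with $W_j(t)\ge yV=\gamma W$. Then $W_j(t)\le yV+3\Delta\le(1+\varepsilon)yV$. By Lemma 8, the winners' expected total gain after $t$ is at least $(1-\varepsilon)\ln(1/y)-\varepsilon$.

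In each block after $t$, designate a bidder with the top starting score as its leader. His total gain in that block is at most the block's increase in $M_1$, divided by $M$. The leaders' gains therefore sum to at most $(W-M)/M<\varepsilon$. By (4), each unit of gain of any other winner contributes at least $\gamma M$ to $Y$. Hence
$$\mathbb E[Y\mid\gamma]\ge\frac{yV}{1+\varepsilon}\big((1-\varepsilon)\ln(1/y)-2\varepsilon\big).$$

The third branch of the lottery has probability at least $1-2\varepsilon$, and $\ln(5\lambda/\varepsilon)\le(1+\varepsilon)\ell$. Using $Y\ge0$ and $d\ln\gamma=dy/y$,
$$\mathbb E[Y]\ge\frac{(1-2\varepsilon)V}{(1+\varepsilon)^2\ell}\int_{2\varepsilon}^1\big((1-\varepsilon)\ln(1/y)-2\varepsilon\big)\,dy .$$
The integral is $1-O(\varepsilon\ln(1/\varepsilon))$, because $\int_0^1\ln(1/y)\,dy=1$. □

PROOF OF THEOREM 2. Only the competitive ratio remains. For every sample in $\mathcal G$, Lemma 9 and $Y\ge0$ give
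$$\mathbb E[Y\mid\text{sample}]\ge(1-o(1))\max\{V-A,0\}/\ell .$$
On $\mathcal G$ we also have $V\ge p(OPT-nk^2)-\Delta$. By (1),
$$\mathrm{Rev}\ge\frac{1-o(1)}{\ell}\Big(OPT-nk^2-\frac{\Delta+A}{p}\Big).$$
Finally, $nk^2+(\Delta+A)/p=O\big(n^{1/3}T^{2/3}(\ln T)^{3/2}\ell^{4/3}\big)$. This is at most $S_0$ because $\ell\le\ln T$. □

## 5. LOWER BOUND

### 5.1 Constraints on Payments

Fix a table and an auction that is truthful in expectation. Let $y_i(v)$ be the expected number of clicks of bidder $i$. Myerson's characterization [14] says that $y_i$ is nondecreasing in $v_i$, and that $i$'s expected payment equals
$$q_i(v):=v_iy_i(v)-\int_0^{v_i}y_i(z,v_{-i})\,dz$$
minus his expected utility at value zero. That utility is nonnegative, so $\mathrm{Rev}\le\sum_iq_i$.

From now on, all bidders other than 1 and 2 have value zero and CTR zero. Thus $\mathrm{Rev}\le q_1+q_2$. Write $m=T/2$.

The following standard equal-revenue bound says that one bidder cannot be priced well at many scales at once.

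**LEMMA 10.** *If $0\le y_i\le M$, then for all $v_{-i}$ and all $0<a\le b\le1$,*
$$\int_a^bq_i(v)\,\frac{dv_i}{v_i^2}\le M.$$

PROOF. Let $U(v_i)=\int_0^{v_i}y_i(z,v_{-i})\,dz$. The function $U(v_i)/v_i$ is absolutely continuous on $[a,b]$ and takes values in $[0,M]$. Its derivative is $q_i/v_i^2$ almost everywhere. □

### 5.2 A Rival Who Arrives Late

PROOF OF THEOREM 3. Let the CTRs be $(1,0)$ in the first half and $(0,\beta)$ in the second. Then $OPT=m\min\{v_1,\beta v_2\}$, $y_1\le m$ and $y_2\le\beta m$. Bidder 1 is clicked only in the first half, when the auction has no information about $\beta$. So $y_1$, and hence $q_1$, does not depend on $\beta$.

Put $L=\frac14\ln(T/S)$ and $\ell=\ln L-\ln\ln L$. Write $(v_1,v_2,\beta)=(e^{s_1},e^{s_2},e^{s_3})$ and $g=s_1-s_2-s_3$. We average over the region
$$\mathcal D=\{s:\ -2L\le s_1\le-L,\quad-L\le s_2\le0,\quad0\le g\le\ell\},$$
whose volume is $L^2\ell$. On $\mathcal D$ we have $\beta\le1$ and
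$$OPT=m\beta v_2=mv_1e^{-g}\ge me^{-3L}.$$
So $S/OPT\le2e^{-L}$, and competitiveness gives
$$\frac1\alpha\le\frac{q_1}{OPT}+\frac{q_2}{OPT}+2e^{-L}.\tag{5}$$

For the first term, use the coordinates $(s_1,s_2,g)$. Since $q_1$ does not depend on $g$, Lemma 10 gives
$$\int_{\mathcal D}\frac{q_1}{OPT}=\int_{-L}^0ds_2\int_0^\ell e^g\,dg\int_{-2L}^{-L}\frac{q_1}{mv_1}\,ds_1\le Le^\ell .$$

For the second term, fix $(s_1,s_3)$. Then $s_2$ ranges over an interval, and Lemma 10 bounds the integral of $q_2/(m\beta v_2)$ over that interval by 1. The pairs $(s_1,s_3)$ that occur satisfy $-2L\le s_1\le -L$ and $-L\le s_1-s_3\le\ell$, so they have area at most $L(L+\ell)$.

Averaging (5) over $\mathcal D$ and using $e^\ell=L/\ln L$,
$$\frac1\alpha\le\frac1{\ell\ln L}+\frac1\ell+\frac1L+2e^{-L}=\frac{1+O(1/\ell)}{\ell}.$$
Hence $\alpha\ge\ell-O(1)$, which is the claimed bound. □

## 6. LOWER BOUNDS FOR AUCTIONS WITH LOW REGRET

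We first show that an auction that nearly matches the Vickrey *revenue* must, on average over bids, nearly match the Vickrey *allocation*. This needs proof, since at any one bid profile it could earn the same revenue by charging the weaker bidder his full value.

Consider a set of $M$ rounds during which the CTRs are constant and positive. Use the per-impression values $s_i=\rho_iv_i$ as coordinates, and let $x_i(s)$ be bidder $i$'s expected number of impressions in these rounds. The contribution of these rounds to $q_1+q_2$ is
$$Q(s)=\sum_{i=1}^2\Big(s_ix_i(s)-\int_0^{s_i}x_i(z,s_{-i})\,dz\Big).$$
The next lemma does not assume monotonicity, so it applies to part of an auction as well as to the whole.

**LEMMA 11.** *Let $0<a<b$ and $J=[a,b]$. Let $x_1,x_2\ge0$ be measurable on $[0,b]^2$ with $x_1+x_2\le M$. For $\mu\in J$ define*
$$F_1(\mu)=\int_\mu^b(M-x_1(z,\mu))\,dz,\qquad F_2(\mu)=\int_\mu^b(M-x_2(\mu,z))\,dz .$$

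*(i) On $J^2$ we have $Q(s)\le M\min\{s_1,s_2\}+F_1(s_2)+F_2(s_1)$.*

*(ii) Suppose $Q(s)\ge M\min\{s_1,s_2\}-e_1(s_1)-e_2(s_2)$ on $J^2$, where $e_1,e_2\ge0$ are bounded and measurable. Let $E=\int_J(e_1+e_2)$. Then $\int_JF_i\le(b/a)^2E$ for $i=1,2$.*

PROOF. (i) If $s_1\ge s_2$, then $Q(s)\le Ms_1-\int_{s_2}^{s_1}x_1(z,s_2)\,dz\le Ms_2+F_1(s_2)$. The other case is symmetric.

(ii) At a tie, $Q(z,z)\le Mz-\int_a^zx_2(z,\mu)\,d\mu$. By the hypothesis, the last integral is at most $e_1(z)+e_2(z)$. Integrating over $z$,
$$\iint_{a\le\mu\le z\le b}x_2(z,\mu)\,d\mu\,dz\le E.\tag{6}$$

Now fix $\mu\in J$. Let $D(z)=M-x_1(z,\mu)$ and $\Phi(z)=\int_\mu^zD$. For $z\in[\mu,b]$,
$$Q(z,\mu)\le zx_1(z,\mu)-\int_\mu^zx_1(u,\mu)\,du+\mu x_2(z,\mu)=M\mu-\big(zD(z)-\Phi(z)\big)+\mu x_2(z,\mu).$$
Combining this with the hypothesis, for almost every such $z$,
$$\Big(\frac{\Phi(z)}z\Big)'=\frac{zD(z)-\Phi(z)}{z^2}\le\frac{e_1(z)+e_2(\mu)}{a^2}+\frac{x_2(z,\mu)}a .$$
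Integrate over $z\in[\mu,b]$, using $\Phi(\mu)=0$ and $\Phi(b)=F_1(\mu)$, and then over $\mu\in J$. By (6),
$$\int_JF_1\le b\Big(\frac{(b-a)E}{a^2}+\frac Ea\Big)=\frac{b^2}{a^2}E .$$
The bound for $F_2$ is symmetric. □

PROOF OF THEOREM 4. Put $h=\ln(T/R)$ and $\beta=h^{-2}$. Let $a_0$ be the power of two in $[h^2e^{-h/2},\,2h^2e^{-h/2})$.

*The stationary table.* Let the CTRs be $(1,\beta)$ throughout. At bids $(z,v)$, let $D(z,v)$ be the expected number of rounds in which bidder 1 is not shown. It is nonincreasing in $z$. For $v\le1/2$ put $d(v)=D(4\beta v,v)$.

For $a\le1/4$, apply Lemma 11(ii) with $M=T$, $J=[\beta a,4\beta a]$, $e_1=R$ and $e_2=0$. It gives $\int_JF_1\le48\beta aR$. For $v\in[a,2a]$, monotonicity gives
$$F_1(\beta v)\ge2\beta a\,D(4\beta a,v)\ge2\beta a\,d(v).$$
So $\int_a^{2a}d(v)\,dv\le24R/\beta$. Summing over $a=a_0,2a_0,\dots,1/4$,
$$\int_{a_0}^{1/2}d(v)\,\frac{dv}{v^2}\le\frac{32R}{\beta a_0^2}\le\frac{32T}{h^2}.\tag{7}$$

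*The changed table.* Now let the CTRs be $(1,\beta)$ in the first half and $(0,1)$ in the second. The auction behaves as before during the first half, so $m-D(z,v)\le y_1(z,v)\le m$. Since $D(z,v)\le d(v)$ for $z\ge4\beta v$,
$$q_1(1,v)\le m-(1-4\beta v)(m-d(v))\le4\beta vm+d(v).$$
At values $(1,v)$ we have $OPT\ge mv$. Therefore
$$\frac{mv}\alpha\le S+4\beta vm+d(v)+q_2(1,v).$$

Integrate against $dv/v^2$ over $[a_0,1/2]$, and put $\Lambda=\ln(1/(2a_0))=h/2-2\ln h-O(1)$. Using (7), the bound $S/a_0\le T/h^2$, and Lemma 10 with $y_2\le(1+\beta)m$, we get
$$\frac{m\Lambda}\alpha\le\frac{33T}{h^2}+4\beta m\Lambda+(1+\beta)m=m\,(1+O(1/h)).$$
Hence $\alpha\ge\Lambda-O(1)$. □

The last proof applies Lemma 11 to each half of the auction. Neither half can earn much more than its own Vickrey revenue, yet near a tie the benchmark exceeds the sum of the two.

PROOF OF THEOREM 6. The upper bound was shown in Section 4.2. For the lower bound, suppose that $OPT-\mathrm{Rev}\le R$ on all instances of drift at most $\delta$, where $R\ge0$.

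First take the stationary table $(\frac12,\frac12)$. Lemma 11(ii) with $M=T$ on the interval $[\frac18,\frac12]$ gives functions $F_1,F_2$ whose integrals are each at most $6R$.

Now raise bidder 2's CTR to $\kappa/2$ in the second half, where $\kappa=1+2\delta\le5/4$. Use the second-half coordinates $s=(v_1/2,\kappa v_2/2)$, and restrict to $s\in J^2$ with $J=[\frac14,\frac12]$. The first-half coordinates are $(s_1,s_2/\kappa)\in[\frac18,\frac12]^2$, and
$$OPT=m\min\{2s_1,\ s_2+s_2/\kappa\}.$$

Split $q_1+q_2=Q'+Q''$ into the contributions of the two halves. The expected number of first-half rounds that a bidder misses is at most the expected number he misses in the whole stationary run. So Lemma 11(i), applied to the first half, gives
$$Q'\le m\min\{s_1,s_2/\kappa\}+F_1(s_2/\kappa)+F_2(s_1).$$
Define $e_1(s_1)=R+F_2(s_1)$, $e_2(s_2)=F_1(s_2/\kappa)$, and
$$\psi(s)=\min\{2s_1,s_2+s_2/\kappa\}-\min\{s_1,s_2/\kappa\}-\min\{s_1,s_2\}.$$
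Note that $\psi\ge0$ and $\int_J(e_1+e_2)\le R/4+6R+6\kappa R\le14R$. From $Q'+Q''\ge OPT-R$ we get
$$Q''\ge m\min\{s_1,s_2\}+m\psi(s)-e_1(s_1)-e_2(s_2).\tag{8}$$

Thus Lemma 11(ii) applies to the second half on $J$. Call the resulting functions $G_1,G_2$. Their integrals are each at most $56R$. Comparing (8) with Lemma 11(i),
$$m\psi(s)\le e_1(s_1)+G_2(s_1)+e_2(s_2)+G_1(s_2).$$

Let $\theta=(1+1/\kappa)/2\in[0.9,1)$. The segment $s_1=\theta s_2$ with $s_2\in[\frac13,\frac12]$ lies in $J^2$, and on it $\psi(s)=s_2\delta/\kappa\ge\delta/4$. Integrating over $s_2$ gives $m\delta/24\le126R/\theta\le140R$. Hence $R\ge\delta T/6720$. □

## 7. EXTENSIONS AND OPEN PROBLEMS

Our auction remains truthful, and keeps its stationary regret, when values vary over time. The competitive guarantee is for fixed values, and it cannot extend to the benchmark $\sum_t\operatorname{smax}_i\{\bar\rho_iv_i^t\}$ built from the average CTRs $\bar\rho_i$. If values are positive only in rounds with zero CTRs, that benchmark can be linear in $T$ while nothing of value can be sold. Finding the right benchmark when both quantities vary is open.

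Theorem 6 treats small drift and Corollary 5 treats unrestricted drift. Between them lies the case where each CTR varies by at most a factor $\kappa$. We conjecture that the optimal ratio there, with slack $o(T)$, is $1+\Theta(\ln(1+\ln\kappa))$.

The $o(1)$ in Theorem 2 decays slowly, and we have not optimized it or the slack. We also do not know the optimal tradeoff for deterministic auctions, or for auctions that must fill the slot in every round.
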